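# Learning Knowledge Graphs from Co-occurrence Counts: A Sharp Computational Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Institutions that cannot share electronic health records (EHR) often share the co-occurrence matrix of their codes, and knowledge graphs are then estimated from this matrix alone. We ask when the conditional dependence graph of the codes can be recovered in this way. We use the pairwise model for binary records, in which the co-occurrence matrix is a sufficient statistic. Suppose the graph on $d$ codes has degree at most $s$, and its couplings have magnitude at most $\beta$ and are bounded away from zero. For every sufficiently large $s$ we prove a sharp threshold. If $(s-1)\tanh\beta<1$, the graph can be recovered from the co-occurrence matrix in polynomial time. If $(s-1)\tanh\beta>1$, no polynomial-time method can decide whether two given codes are adjacent, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. The lower bound applies to the exact counts of any sufficiently large polynomial cohort, although $O(\log d)$ individual records determine the same graph efficiently. Hardness also holds when all codes are rare and all conditional odds ratios are close to one. For small cohorts the problem is easy again, because the counts then disclose the records.

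## 1 Introduction

Clinical knowledge graphs are increasingly built from summaries of EHR data. The usual summary is the co-occurrence matrix, which is cheap to compute and far easier to share than patient records. Lu, Jin and Cai (2023) proposed to learn *conditional* dependence from it, so that direct relations between codes can be separated from indirect ones. They place a Gaussian graphical model on the embedding vectors in the log-linear model of Arora et al. (2016), and estimate its precision matrix through the pointwise mutual information (PMI) matrix. Xu et al. (2023) develop summary-level inference in a related model.

In that approach the graph describes the prior distribution of the embeddings. The scientific question behind it concerns the codes themselves. Is one diagnosis still associated with another once the rest of the record is known, and can this be decided without seeing any records? The natural setting for this question is the Ising model, which has maximum entropy among all laws with given co-occurrence frequencies. Its co-occurrence matrix is a sufficient statistic, so any loss from summarizing the data is purely computational.

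There is an extensive literature on learning Ising models. With individual records, a bounded-degree graph can be recovered in polynomial time from $O(\log d)$ samples at any fixed interaction strength (Bresler, 2015; Vuffray et al., 2016; Klivans and Meka, 2017). Jayakumar et al. (2026) show that moments of sufficiently high order can replace the records. With pairwise statistics alone, correlation thresholding succeeds on weakly dependent ferromagnetic models and can fail on strongly dependent ones (Bento and Montanari, 2009; Anandkumar, Tan and Willsky, 2010). Maximum likelihood can be computed on a convex parameter set on which inference is tractable; see Singh and Vishnoi (2014). This covers the Dobrushin regime $s\beta<1$.

The closest lower bounds are due to Bresler, Gamarnik and Shah (2014) and Montanari (2015). They show that estimating parameters from sufficient statistics is as hard as approximating a partition function. In their reductions the graph is known, and the estimator must be highly accurate throughout the set of possible moments. They do not address recovery of an unknown sparse graph whose parameters are bounded and whose edges have constant strength.

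We determine when that graph can be recovered.

1. **Below the tree uniqueness threshold it can.** For large $s$ and $(s-1)\tanh\beta<1$, we give a polynomial-time estimator that works for every graph and all coupling signs (Theorem 4.1). It optimizes the likelihood over a nonconvex set on which sampling is possible, and we show that every approximate stationary point is close to the truth.
2. **Above the threshold it cannot.** For $s\ge10$ and $(s-1)\tanh\beta>1$, deciding one edge is NP-hard under nonuniform reductions (Theorem 4.2). The input can be the actual integer matrix produced by a large cohort. The result therefore covers every efficient method based on that matrix, its PMI transform, or embeddings computed from either.
3. **More patients can make the problem harder.** For $C\log d\le n\le c\sqrt d$ patients, the graph is efficiently recoverable at every interaction strength (Proposition 4.2).

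The lower bound rests on two constructions. The first shows that nine indirect observations of a code can imitate it exactly in all moments of order at most four. A true edge can therefore be imitated by dependence routed through the rest of the graph. The second amplifies the phase gadgets of Sly (2010) until their error is exponentially small. We combine these with secure multiparty computation, used as in Ishai et al. (2007), to hide which of the two explanations is correct. Circuits have been embedded in Markov random fields by Bogdanov, Mossel and Vadhan (2008) and, near a critical threshold, by Risteski and Vuong (2026). Broadbent and Grilo (2020) used locally simulatable computations to prove hardness of a quantum marginal problem.

Section 2 describes the model, Section 3 the estimator and Section 4 the theoretical results. All proofs are in the appendix.

## 2 Graphical Model for Patient Records

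### 2.1 Records and the Co-occurrence Matrix

A record is a vector $X\in\{0,1\}^d$ indicating which codes occur in one patient's observation window. Put $\sigma=2X-1$. We assume

$$
\mathbb P_\theta(\sigma)\propto\exp\Big(\sum_{i<j}J_{ij}\sigma_i\sigma_j+\sum_ih_i\sigma_i\Big),\qquad\theta=(J,h).\tag{1}
$$

Here $J$ is symmetric with zero diagonal. The code graph has edge set $E=\{\{i,j\}:J_{ij}\ne0\}$. The odds ratio between codes $i$ and $j$ given all other codes is $e^{4J_{ij}}$, so $E$ is exactly the conditional dependence graph.

For independent records $X^{(1)},\dots,X^{(n)}$, we observe only $n$ and

$$
\mathbb C=\sum_{m=1}^nX^{(m)}X^{(m)\top}.
$$

Let $\mu(\theta)$ be the vector of moments $\mathbb E_\theta\sigma_i$ and $\mathbb E_\theta\sigma_i\sigma_j$ for $i<j$. Its empirical version $\hat\mu$ is an affine function of $\mathbb C/n$. Norms and inner products treat $\theta$, $J$ and $\mu$ as vectors with one coordinate for each unordered pair.

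### 2.2 Parameter Space and Identifiability

For constants $0<\alpha\le\beta$ and $H>0$, define

$$
\mathcal U_s(\alpha,\beta,H)=\big\{\theta:\ \text{all degrees}\le s,\ \ \alpha\le|J_{ij}|\le\beta\text{ on }E,\ \ \|h\|_\infty\le H\big\}.
$$

The *width* of $\theta$ is $\max_i\sum_j|J_{ij}|$. The following proposition, proved in Appendix A, shows that co-occurrence frequencies determine the couplings stably.

**Proposition 2.1.** *If $\theta$ and $\theta'$ have width at most $\gamma$ and fields bounded by $H$, then*

$$
\langle\mu(\theta)-\mu(\theta'),\theta-\theta'\rangle\ge c(\gamma,H)\,\|J-J'\|_2^2,
$$

*where $c(\gamma,H)>0$ does not depend on $d$ or on the degrees.*

**Remark 2.1.** The $\ell_1$ diameter of $\mathcal U_s$ is $O(d)$. Hence, once $n\ge Cd^2\log d$, minimizing $\|\mu(\theta)-\hat\mu\|_\infty$ over $\mathcal U_s$ by exhaustive search recovers $E$ with high probability, for every $\beta$.

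## 3 Estimation of the Code Graph

Write $\theta^*=(J^*,h^*)$ for the true parameter. Define the concave function

$$
g(x)=\frac{1-e^{-2x}}2=\frac{\tanh x}{1+\tanh x},
$$

and put $\kappa=s\,g(\beta)$. Then $\kappa<1$ exactly when $(s-1)\tanh\beta<1$. We search over

$$
\Theta=\Big\{\theta:\ \|J\|_\infty\le\beta,\ \ \|h\|_\infty\le H+5,\ \ \sum_jg(|J_{ij}|)\le\kappa\text{ for all }i\Big\}.
$$

This set contains $\mathcal U_s$, and its members can be sampled efficiently when $\kappa<1$. It is not convex. Close to the threshold, its convex hull contains models of larger degree that lie beyond their own uniqueness threshold.

Let $R=2d(H+6)$ and fix a small constant $\tau>0$. The estimator starts from $\theta=0$ and repeats three steps.

**Step I.** Sample from $\mathbb P_\theta$ by Glauber dynamics to obtain $\tilde\mu$ with $\|\tilde\mu-\mu(\theta)\|_\infty\le\tau/(8R)$.

**Step II.** Linearize $g$ at the current couplings, as in Zou and Li (2008):

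$$
L_i(J';J)=\sum_j\Big\{g(|J_{ij}|)+g'(|J_{ij}|)\big(|J'_{ij}|-|J_{ij}|\big)\Big\}.
$$

Let $\Theta(\theta)$ be the polytope of all $\theta'$ with $\|J'\|_\infty\le\beta$, $\|h'\|_\infty\le H+5$ and $L_i(J';J)\le\kappa$ for every $i$. By concavity, $\theta\in\Theta(\theta)\subseteq\Theta$. Solve the linear program

$$
\max_{\theta'\in\Theta(\theta)}\ \langle\hat\mu-\tilde\mu,\ \theta'-\theta\rangle.\tag{2}
$$

**Step III.** If the value of (2) exceeds $\tau$, replace $\theta$ by $\theta+(\tau/R^2)(\theta'-\theta)$, where $\theta'$ is a maximizer, and return to Step I. Otherwise output

$$
\hat E=\{\{i,j\}:|J_{ij}|>\alpha/2\}.
$$

## 4 Theoretical Properties

We first state the conditions for the two regimes. Degrees and parameter bounds are constants, and $d\to\infty$.

**Assumption 4.1.** $\theta^*\in\mathcal U_s(\alpha,\beta,H)$, $(s-1)\tanh\beta<1$, and $s\ge s_0(H)$ for a sufficiently large constant $s_0(H)\ge10$.

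**Assumption 4.2.** $s\ge10$, $\beta>0$ and $h_0\in\mathbb R$. With $B=e^{-4\beta}$ and $\lambda=e^{2h_0+2\beta s}$, the positive solution of $r=\lambda\{(1+Br)/(1+r)\}^{s-1}$ satisfies

$$
\frac{(s-1)(1-B)\,r}{(1+r)(1+Br)}>1.\tag{3}
$$

**Remark 4.1.** Condition (3) is the standard non-uniqueness condition for coupling $-\beta$ and field $h_0$ on the infinite $s$-regular tree. For $h_0=0$ we have $r=B^{-1/2}$, and (3) becomes $(s-1)\tanh\beta>1$.

### 4.1 Graph Recovery below the Threshold

**Theorem 4.1.** *Under Assumption 4.1 there are constants $\tau,C>0$ such that the following holds for $n\ge Cd^2\log d$. With probability at least $1-1/d$, the procedure of Section 3 returns $\hat E=E$. It uses polynomially many Glauber updates and polynomially many linear programs of polynomial size.*

The proof is in Appendix B. The constant $s_0$ does not depend on the distance from $\beta$ to the threshold.

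### 4.2 Hardness above the Threshold

Let $\mathcal V_s(\alpha,\beta,h_0)$ be the class of models with degrees at most $s$, couplings in $\{0,-\alpha,-\beta\}$ and fields in $[h_0-\alpha,h_0]$. The next proposition, proved in Appendix C, is the core of the lower bound. It constructs models in which one edge encodes the answer to an NP problem, while each low-order moment depends on only four bits of the instance.

**Proposition 4.1.** *Under Assumption 4.2 there is $\alpha_0\in(0,\beta]$ with the following property. Let $0<\alpha\le\alpha_0$ and $\mathcal L\in\mathrm{NP}$. For every $N$ there are an integer $d$ with $N\le d\le N^{O(1)}$ and models $\theta_x\in\mathcal V_s(\alpha,\beta,h_0)$ on $d$ codes, indexed by $x\in\{0,1\}^N$, such that:*

*(i) codes $1$ and $2$ are adjacent in $\theta_x$ if and only if $x\in\mathcal L$;*

*(ii) for every set $S$ of at most four codes, there is a function $T_S$ depending on at most four coordinates of $x$ such that*

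$$
\max_x\Big|\mathbb E_{\theta_x}\prod_{i\in S}\sigma_i-T_S(x)\Big|\le C\,2^{-N}.
$$

Moments of order at most four determine the mean and covariance of $\mathbb C$. A local limit theorem then gives the main result, proved in Appendix D.

**Theorem 4.2.** *Suppose Assumption 4.2 holds, $0<\alpha\le\alpha_0$, and $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. No randomized polynomial-time algorithm decides whether $\{1,2\}\in E$, with success probability at least $2/3$ throughout $\mathcal V_s(\alpha,\beta,h_0)$, from either of the following inputs:*

*(a) the co-occurrence matrix of $n=n(d)$ independent records, for any polynomially bounded $n(d)\ge d^{30}$;*

*(b) an arbitrary matrix within entrywise distance $d^{-K}$ of $\mathbb E[XX^\top]$, for any fixed $K$.*

Taking $h_0=0$ and $\alpha\le\min(\alpha_0,H)$ gives the threshold.

**Corollary 4.1.** *Fix $H>0$ and $s\ge s_0(H)$, and assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Consider recovering $E$ over $\mathcal U_s(\alpha,\beta,H)$ from the co-occurrence matrix of a polynomial number $n\ge d^{30}$ of records.*

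- *If $(s-1)\tanh\beta<1$, this is possible in polynomial time for every $\alpha$.*
- *If $(s-1)\tanh\beta>1$, it is impossible in polynomial time for every sufficiently small constant $\alpha$.*

Most EHR codes are rare, but rarity does not remove the obstruction.

**Corollary 4.2.** *For every $\pi\in(0,1)$ and $\beta>0$, there are constants $s,\alpha,h_0$ for which Theorem 4.2 applies, every code has prevalence at most $\pi$, and every conditional odds ratio lies in $[e^{-4\beta},1]$.*

*Proof.* Choose $h_0$ so that $\lambda=\pi$. The conditional odds of any code are then at most $\pi$. Also $r\le1$, and the fixed-point equation forces $sr\to\infty$ as $s\to\infty$. Hence (3) holds for large $s$. ∎

**Remark 4.2.** These results do not conflict with those of Lu, Jin and Cai (2023). Their target is a Gaussian precision matrix, which is an efficiently computable function of second moments. Their guarantee uses the data only through an entrywise error bound. Part (b) shows that, above the threshold, no efficient method can have a guarantee of that form for the graph of the codes themselves, at any polynomial cohort size.

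### 4.3 Small Cohorts

Part (a) of Theorem 4.2 cannot hold for all $n$. The following observation adapts the sign decomposition of Kueng and Tropp (2021) and is proved in Appendix E.

**Proposition 4.2.** *For any $s,\alpha,\beta,H$ there are $C,c>0$ such that the following holds when $\theta^*\in\mathcal U_s(\alpha,\beta,H)$ and $C\log d\le n\le c\sqrt d$. With probability $1-O(1/d)$, all $n$ records and the graph $E$ can be recovered from $\mathbb C$ in polynomial time.*

**Remark 4.3.** Several cases remain open: the critical point, the exact threshold for $s<s_0(H)$, and the complexity above the threshold for cohort sizes between $\sqrt d$ and $d^{30}$. We have not optimized the exponent $30$. Theorem 4.2 is a worst-case statement and makes no claim about a particular hospital's data.

# Appendix

## A Proofs on the Model Properties

### A.1 Proof of Proposition 2.1

The derivative of $\mu$ is the covariance matrix of the sufficient statistics, and the bounds on width and fields define a convex set. By integrating along the segment from $\theta'$ to $\theta$, it suffices to show that

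$$
\operatorname{Var}_\theta(f)\ge c\sum_{i<j}\delta_{ij}^2\qquad\text{for }f=\sum_{i<j}\delta_{ij}\sigma_i\sigma_j+\sum_i\delta_i\sigma_i.
$$

Bounds of this kind appear in Dagan et al. (2021). We give a direct proof.

For a pair $e=\{i,j\}$, set

$$
\psi_e=\frac{\sigma_i\sigma_j}{4\,\mathbb P(\sigma_i,\sigma_j\mid\sigma_{[d]\setminus e})}.
$$

Conditioning on the spins outside $e$ gives $\mathbb E\psi_e=0$ and $\mathbb E[\psi_ef]=\delta_e$. By Cauchy–Schwarz,

$$
\Big(\sum_e\delta_e^2\Big)^2\le\operatorname{Var}(f)\;\mathbb E\Big(\sum_e\delta_e\psi_e\Big)^2.
$$

It is therefore enough to bound the absolute row sums of the symmetric matrix $(\mathbb E\psi_e\psi_{e'})$ by a constant. Its diagonal entries are bounded.

For $e\ne e'$, put $A=e\cup e'$ and let $P$ be the law of $\sigma_A$ given the other spins. The conditional expectation of $\psi_e\psi_{e'}$ is

$$
G=\frac1{16}\sum_{\sigma_A}\Big(\prod_{i\in e}\sigma_i\Big)\Big(\prod_{i\in e'}\sigma_i\Big)\frac{P(\sigma_{A\setminus e})\,P(\sigma_{A\setminus e'})}{P(\sigma_A)}.
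$$

This is a smooth function of the couplings within $A$ and of the effective fields, all of which range over a compact set.

Fix a collection $\mathcal A$ of couplings within $A$. For $\mathcal B\subseteq\mathcal A$, let $G[\mathcal B]$ be the value of $G$ when the couplings in $\mathcal A\setminus\mathcal B$ are set to zero. Inclusion–exclusion gives

$$
G=\sum_{\mathcal B\subseteq\mathcal A}G_{\mathcal B},\qquad G_{\mathcal B}=\sum_{\mathcal B'\subseteq\mathcal B}(-1)^{|\mathcal B\setminus\mathcal B'|}G[\mathcal B'].
$$

Each $G_{\mathcal B}$ is a mixed difference, so $|G_{\mathcal B}|\le C\prod_{a\in\mathcal B}|J_a|$.

*Disjoint pairs.* Let $e=\{i,j\}$ and $e'=\{k,l\}$, and let $\mathcal A$ consist of the four cross couplings. If $J_{il}=J_{jl}=0$, the fraction in $G$ does not depend on $\sigma_l$, so $G=0$. The same holds at the other three vertices. Thus $G_{\mathcal B}=0$ unless $\mathcal B$ covers all four vertices, in which case it contains a perfect matching. Hence

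$$
|G|\le C\big(|J_{ik}J_{jl}|+|J_{il}J_{jk}|\big).
$$

*Overlapping pairs.* Let $e=\{i,j\}$ and $e'=\{i,k\}$, and let $\mathcal A$ consist of all three couplings. If $j$ or $k$ is isolated within $A$, then $G=0$. Hence

$$
|G|\le C\big(|J_{jk}|+|J_{ij}J_{ik}|\big).
$$

Every absolute row sum is at most $C(1+\gamma+\gamma^2)$. ∎

### A.2 Pairwise Covariances

**Lemma A.1.** *Suppose $\|J\|_\infty\le\beta\le1/4$ and the width is at most $1+2\beta$. For arbitrary fields and $i\ne j$, we have $|\operatorname{Cov}(\sigma_i,\sigma_j)|\le C_1\beta^{1/6}$, where $C_1$ is an absolute constant.*

*Proof.* Put $f_i=h_i+\sum_jJ_{ij}\sigma_j$ and $\xi_i=\sigma_i-\tanh f_i$. Then $\xi_i$ has mean zero given the other spins, and $\mathbb E\xi_i^2\le1$.

For $j\ne k$, the variable $\xi_k$ is within $|J_{jk}|$ of a function that does not involve $\sigma_j$. Hence $|\mathbb E\xi_j\xi_k|\le\beta$. As in Chatterjee (2007), the sum $Z_i=\sum_jJ_{ij}\xi_j$ therefore satisfies $\mathbb EZ_i^2\le6\beta$.

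Let primes denote an independent copy, and put $a=\max_i\mathbb E|f_i-f_i'|\le4$. We have

$$
f_i=h_i+\sum_jJ_{ij}\tanh f_j+Z_i,\qquad|\tanh x-\tanh y|\le2\tanh(|x-y|/2).
$$

Jensen's inequality gives $a\le2(1+2\beta)\tanh(a/2)+\sqrt{12\beta}$. Since $a-2\tanh(a/2)\ge ca^3$ on $[0,4]$, it follows that $a\le C_1\beta^{1/6}$. Finally,

$$
|\operatorname{Cov}(\sigma_i,\sigma_j)|=|\operatorname{Cov}(\tanh f_i,\sigma_j)|\le a.\qquad∎
$$

## B Analysis of the Estimator

Take $s_0$ large enough that $\beta\le1/4$. On $[0,\beta]$, concavity gives $g(x)\ge xg(\beta)/\beta\ge x/(1+2\beta)$. Thus every member of $\Theta$ has width at most $1+2\beta\le2$, and $\Theta$ has $\ell_1$ diameter at most $R$.

### B.1 Sampling

**Lemma B.1.** *Glauber dynamics mixes in time $d^{O(1)}$, uniformly over $\Theta$.*

*Proof.* Define the influence

$$
\Psi(k,j)=\tfrac12\big\{\mathbb E[\sigma_j\mid\sigma_k=1]-\mathbb E[\sigma_j\mid\sigma_k=-1]\big\}\quad(j\ne k),\qquad\Psi(k,k)=0.
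$$

Write $g_{kl}=g(|J_{kl}|)$. We claim that on every vertex subset $U$, with the inherited couplings and arbitrary fields,

$$
\sum_{j\in U}|\Psi(k,j)|\le\frac1{1-\kappa}\sum_{l\in U\setminus k}g_{kl}.\tag{4}
$$

This is a weighted form of the tree recursion of Weitz (2006) and Chen, Liu and Vigoda (2020).

We use induction on $|U|$. Changing $\sigma_k$ from $-1$ to $1$ adds $2J_{kl}$ to the field at each $l\in U\setminus k$. Make these changes one at a time. The change at $l$ moves $\mathbb E\sigma_l$ by at most $2\tanh|J_{kl}|$. It leaves the conditional laws given $\sigma_l$ unchanged, so it moves $\mathbb E\sigma_j$ by $\Psi'(l,j)$ times as much, where $\Psi'$ belongs to an intermediate model on $U\setminus k$. By induction, its contribution to the left side of (4) is at most

$$
\tanh|J_{kl}|\Big(1+\frac{\kappa-g_{kl}}{1-\kappa}\Big)=\frac{g_{kl}}{1-\kappa}.
$$

This proves (4).

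We now use the theorem of Anari, Liu and Oveis Gharan (2020). It states that if $\lambda_{\max}(\Psi)\le\eta_m$ after every conditioning on $m$ spins, then Glauber dynamics has spectral gap at least

$$
\frac1d\prod_{m=0}^{d-2}\Big(1-\frac{\eta_m}{d-m-1}\Big).
$$

On $\Theta$, every conditional influence has magnitude at most $\tanh(H+7)<1$. Together with (4), this allows

$$
\eta_m=\min\Big\{\frac\kappa{1-\kappa},\ (d-m-1)\tanh(H+7)\Big\}.
$$

The gap is therefore at least $d^{-O(1)}$. Every configuration has probability at least $e^{-O(d)}$, which gives polynomial mixing. ∎

### B.2 Approximate Stationary Points

As in Loh and Wainwright (2015), we show that the curvature of the likelihood outweighs the nonconvexity of the constraint. Let $c_*=\min\{1,c(2,H+5)\}$, with $c$ from Proposition 2.1. Set $\tau=c_*\alpha^2/64$. Choose $s_0(H)$ so large that Assumption 4.1 implies $2C_1\beta^{1/6}\le c_*/16$.

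**Lemma B.2.** *Let $\theta\in\Theta$ and $\rho=\mu(\theta^*)-\mu(\theta)$. If $\langle\rho,\theta'-\theta\rangle\le2\tau$ for all $\theta'\in\Theta(\theta)$, then $\|J-J^*\|_2\le\alpha/4$.*

*Proof.* We first bound $\rho$. If $h_i>H+4$, then $\mathbb E_\theta\sigma_i\ge\tanh(H+2)\ge\mathbb E_{\theta^*}\sigma_i$. So whenever $\rho_i>0$, raising $h_i$ by one keeps us in $\Theta(\theta)$, and the hypothesis gives $\rho_i\le2\tau$. By symmetry, $|\rho_i|\le2\tau$ for every $i$. Applying Lemma A.1 to both models gives

$$
|\rho_{ij}|\le2C_1\beta^{1/6}+4\tau\le c_*/8.\tag{5}
$$

Next we move $\theta^*$ into $\Theta(\theta)$. Since $|g''|\le2$,

$$
L_i(J^*;J)\le\kappa+\sum_j(J^*_{ij}-J_{ij})^2.
$$

Process the rows of $J^*$ in turn. If the $i$th constraint is violated, shrink the entries of row and column $i$ toward zero until it holds. This is possible because a zero row gives a value at most $L_i(J;J)\le\kappa$. Shrinking never increases another constraint function, and each unit of shrinkage lowers $L_i$ by at least $g'(\beta)\ge1/2$. The result is a point $\theta'=(J',h^*)\in\Theta(\theta)$ with

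$$
\|J'-J^*\|_1\le4\|J-J^*\|_2^2.
$$

Proposition 2.1 and (5) now give

$$
c_*\|J-J^*\|_2^2\le\langle\rho,\theta'-\theta\rangle+\langle\rho,\theta^*-\theta'\rangle\le2\tau+\frac{c_*}2\|J-J^*\|_2^2.
$$

Hence $\|J-J^*\|_2^2\le4\tau/c_*=\alpha^2/16$. ∎

### B.3 Proof of Theorem 4.1

For $n\ge Cd^2\log d$, Hoeffding's inequality gives $\|\hat\mu-\mu(\theta^*)\|_\infty\le\tau/(8R)$ with probability at least $1-1/(2d)$. By Lemma B.1, polynomially many independent Glauber runs make Step I accurate in each of the first $4dR^2/\tau^2+1$ iterations, with the same probability. On these events, replacing $\hat\mu-\tilde\mu$ by $\rho$ changes the objective in (2) by at most $\tau/4$.

Consider $\mathcal K(\theta)=\mathrm{KL}(\mathbb P_{\theta^*}\|\mathbb P_\theta)$. Its gradient is $-\rho$, and its second derivative in a direction $v$ is at most $\|v\|_1^2$. Each update therefore lowers $\mathcal K$ by at least

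$$
\frac\tau{R^2}\cdot\frac{3\tau}4-\frac{\tau^2}{2R^2}=\frac{\tau^2}{4R^2}.
$$

Since $\mathcal K\ge0$ and $\mathcal K(0)\le d$, the procedure stops after at most $4dR^2/\tau^2$ updates. At that point Lemma B.2 applies, and thresholding at $\alpha/2$ returns $E$. ∎

## C Construction of the Hard Models

Throughout this appendix Assumption 4.2 holds and $b=\tanh\beta$. Unless stated otherwise, each vertex has field $h_0$ and each edge has coupling $-\beta$. Such an edge contributes a factor proportional to $1-b\sigma_i\sigma_j$.

### C.1 Two Known Results

The first is the existence of "nearly-independent phase-correlated spins" throughout the antiferromagnetic non-uniqueness region. We use the form in Cai et al. (2016), which builds on Sly (2010), Sly and Sun (2014) and Galanis, Štefankovič and Vigoda (2016).

**Lemma C.1.** *There are constants $-1<q_-<q_+<1$ with the following property. For fixed $\delta>0$ and every $t\ge2$, there is a graph with $t^{O(1)}$ vertices and degrees at most $s$. It has disjoint sets $T^+,T^-$ of $t$ terminals each, all of degree at most $s-1$, and a function $Y\in\{\pm\}$ of its spins, called the phase. For each $y\in\{\pm\}$:*

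*(i) $\mathbb P(Y=y)\ge t^{-O(1)}$;*

*(ii) given $Y=y$, each terminal configuration has probability within a factor $1\pm\delta$ of its probability under the product law in which spins in $T^z$ have mean $q_{zy}$.*

The second is the theorem of Ben-Or, Goldwasser and Wigderson (1988) for semi-honest parties; see also Asharov and Lindell (2017). A party's *view* consists of its input, its random bits and the messages it receives.

**Lemma C.2.** *Distribute the inputs and outputs of a Boolean circuit among at least nine parties. There is a protocol using independent uniform random bits, of total circuit size polynomial in the size of the circuit and the number of parties, that always computes the correct outputs. The joint law of the views of any set of at most four parties depends only on their own inputs and outputs.*

### C.2 Modules with Exponentially Small Error

A large cohort could detect the approximation error in Lemma C.1. We remove this problem by placing each exposed vertex at the end of its own long chain of gadgets.

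**Lemma C.3.** *There is a constant $a_0>0$ such that, for all $\ell,L\ge1$, the following objects exist:*

- *a graph of size polynomial in $\ell$ and $L$, with degrees at most $s$;*
- *disjoint sets $P^+,P^-$ of $\ell$ vertices each, all of degree at most $s-1$;*
- *numbers $a_\pm\in[-1,1]$ with $a_+-a_-\ge a_0$.*

*The law of the spins in $P^+\cup P^-$ is within total variation distance $(2\ell+1)2^{-L}$ of $(Q_++Q_-)/2$. Under $Q_y$ these spins are independent, and those in $P^z$ have mean $a_{zy}$.*

We call this graph a *module* and the vertices of $P^\pm$ its *ports*.

*Proof.* Apply Lemma C.1 with $\delta=(q_+-q_-)/10<1/3$ and $t=(\ell+1)m$, where $m$ is chosen below.

*Construction.* To *link* two gadgets, add $m$ edges from $T^+$ of the first to $T^-$ of the second, and $m$ edges from $T^-$ of the first to $T^+$ of the second. Each terminal is used at most once.

Take a central gadget and attach $\ell$ identically wired arms, each a linked path of $L$ gadgets. One unused $T^+$ terminal at the end of each arm is a port in $P^+$.

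Now take a second copy of this whole structure, with the names $T^+,T^-$ exchanged and all phases negated. These relabelled gadgets still satisfy Lemma C.1. The ports of the second copy form $P^-$. Link the two centers by joining each remaining terminal to its own copy. The result is a tree of $K=2(\ell L+1)$ gadgets.

*Agreement of the phases.* Under the product laws of Lemma C.1, the expected weight of a link is

$$
(1-bq_+q_-)^{2m}\ \text{ for equal phases},\qquad\{(1-bq_+^2)(1-bq_-^2)\}^m\ \text{ for opposite phases}.
$$

The second quantity divided by the first is $\vartheta^m$ for a constant $\vartheta<1$, because

$$
(1-bq_+q_-)^2-(1-bq_+^2)(1-bq_-^2)=b(q_+-q_-)^2.\tag{6}
$$

Let $A_y$ be the event that all phases equal $y$. Every nonconstant phase pattern has a link with opposite phases. Comparing each such pattern with a constant one gives

$$
1-\mathbb P(A_+\cup A_-)\le\big(4t^{O(1)}\big)^K\vartheta^m.
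$$

This is at most $2^{-L}$ for $m=CK^2$ with $C$ large. Exchanging the two halves is a graph automorphism that exchanges $A_+$ with $A_-$ and $P^+$ with $P^-$. In particular, $\mathbb P(A_+)=\mathbb P(A_-)$.

*Independence of the ports.* Condition on $A_y$ and on the spins of both centers. The arms are then independent.

Consider an arm in the first half. Let $U_0$ be the spins of the central terminals linked to it. For $1\le j<L$, let $U_j$ be the spins of the outgoing terminals of its $j$th gadget, and let $U_L$ be the port. These variables form a Markov chain.

By Lemma C.1(ii), the law of the incoming and outgoing terminals of an isolated gadget factorizes up to $1\pm\delta$. Thus the transition probability from $U_{j-1}$ to $U_j$ is proportional to

$$
(1\pm\delta)\,Q(U_j)\,W_j(U_j),
$$

where $Q$ is the product law and $W_j$ is the total weight of the rest of the arm. For every value of $U_{j-1}$, this transition law dominates $(1-\delta)/(1+\delta)\ge1/2$ times one fixed probability law. Two chains with different starting values can therefore be coupled by step $L$, except with probability $2^{-L}$.

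Let $a_y$ be the mean of the port for one fixed starting value. At the last step $W_L=1$, so $|a_y-q_y|\le4\delta$. Hence $a_+-a_-\ge(q_+-q_-)/5=:a_0$. By the automorphism, the corresponding mean in $P^-$ is $a_{-y}$. Adding the errors of the $2\ell$ arms and the probability of disagreeing phases proves the lemma. ∎

### C.3 Imitating a Spin

Join a vertex with spin $u$ to one $P^+$ port in each of nine modules. If the ports followed the mixture law exactly, the joint law of $u$, the mixture labels $y_i$ and the port spins $w_i$ would be

$$
\nu(u,y,w)\propto e^{h_0u}\prod_{i=1}^9(1+a_{y_i}w_i)(1-buw_i).\tag{7}
$$

**Lemma C.4.** *There is a function $F:\{\pm1\}^9\to\mathbb R$, bounded by a constant $C_F$ depending only on $b$ and $a_0$, such that for every $I\subseteq[9]$ with $|I|\le4$,*

$$
\mathbb E_\nu\big[F(y)\,\big|\,u,(y_i,w_i)_{i\in I}\big]=u.
$$

*Proof.* Given $u$, the pairs $(y_i,w_i)$ are independent and identically distributed, with

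$$
c_u:=\mathbb E[y_i\mid u]=\frac{-bu(a_+-a_-)}{2-bu(a_++a_-)}.
$$

The two values satisfy $c_{-1}-c_1\ge ba_0/2$. Hermite interpolation gives a polynomial $f$ of degree at most nine, with bounded coefficients, such that

$$
f(c_u)=u,\qquad f^{(j)}(c_u)=0\quad(1\le j\le4,\ u=\pm1).
$$

Let $F$ be the symmetric multilinear polynomial in nine variables with $F(z,\dots,z)=f(z)$. By symmetry, each mixed derivative of $F$ in $j$ distinct variables at $(z,\dots,z)$ equals $f^{(j)}(z)(9-j)!/9!$. All such derivatives of orders one to four vanish at $(c_u,\dots,c_u)$.

By multilinearity, the conditional expectation in the lemma is the value of $F$ at the point with coordinates $y_i$ on $I$ and $c_u$ elsewhere. Expanding in the coordinates of $I$ leaves only $f(c_u)=u$. ∎

Choose $\alpha_0\le\beta$ so that $C_F^2\tanh\alpha_0\le1/2$, and put $\varepsilon=\tanh\alpha$. Let $(u,y',w')$ and $(v,y'',w'')$ be independent with law $\nu$. If $\psi$ depends on $u$, $v$ and at most four of the eighteen label–port pairs, Lemma C.4 gives

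$$
\mathbb E_{\nu\otimes\nu}\big[\{1-\varepsilon F(y')F(y'')\}\,\psi\big]=\mathbb E_{\nu\otimes\nu}\big[(1-\varepsilon uv)\,\psi\big].\tag{8}
$$

The factor on the right is an edge of coupling $-\alpha$. The factor on the left lies in $[1/2,3/2]$ and involves only the labels.

### C.4 Proof of Proposition 4.1

All size bounds in Steps 1–3 are uniform over $a_\pm$ with $a_+-a_-\ge a_0$. The module parameters $\ell$ and $L$ can therefore be fixed in advance from these bounds, as is done in Step 4.

**Step 1: a counting problem.** Let $V(x,z)$ be a polynomial-size verifier for $\mathcal L$. Consider strings $\omega=(e,z,k,o)$ consisting of a bit $e$, a candidate witness $z$, an integer $0\le k<2^{2N+1}$, and $o=(y',y'')\in\{\pm1\}^{18}$. We say that $x$ *accepts* $\omega$ in either of two cases:

- $e=0$, $z=0$ and $k<\lfloor2^N\{1-\varepsilon F(y')F(y'')\}\rfloor$;
- $e=1$ and $V(x,z)=1$.

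The $2^{18}$ thresholds are hardwired, so acceptance is computed by a polynomial-size circuit. Let $n_x(o)$ count the accepted strings whose last component is $o$. Each witness adds $2^{2N+1}$ to every count. Hence, up to a factor independent of $o$,

$$
n_x(o)\propto\big(1+O(2^{-N})\big)\times\begin{cases}1-\varepsilon F(y')F(y''),&x\notin\mathcal L,\\1,&x\in\mathcal L.\end{cases}\tag{9}
$$

**Step 2: a private computation.** Apply Lemma C.2 with the following parties:

- $N$ input parties, each holding one bit of $x$;
- five parties holding strings whose bitwise sum modulo two is $\omega$;
- eighteen output parties, each receiving one coordinate of $o$;
- one party receiving the acceptance bit.

Write each party's computation with AND, NOT and copy gates. A message is a copy gate from a wire of the sender to a wire of the receiver. Each wire belongs to one party. Let $W=N^{O(1)}$ be the number of wires.

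An assignment to the wires is *valid for $x$* if all gates are satisfied, the input wires carry $x$, and the acceptance wire carries $1$. Valid assignments correspond bijectively to an accepted $\omega$, five shares of $\omega$, and the random bits of the protocol. Every accepted $\omega$ therefore has the same number of valid assignments.

For bits $p,q,r$, use the penalties

$$
pq-2(p+q)r+3r,\qquad(p+r-1)^2,\qquad(p-r)^2
$$

for $r=p\wedge q$, $r=\neg p$ and $r=p$, respectively. The last penalty also fixes a wire to a prescribed value. Let $\Phi_x(y)$ be four times the sum of all penalties, written in signs $y\in\{\pm1\}^W$. It is a quadratic polynomial with integer coefficients. It is zero on valid assignments and at least one on all others.

Call two wires *neighbors* if they occur in a common penalty. On valid assignments, a wire and all its neighbors are determined by the view of its owner. Indeed, a neighbor belonging to another party is a copy of that wire.

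**Step 3: the Ising model.** Take one module for each wire. We describe each added edge or field by its expected factor when the ports of the module for wire $i$ have law $Q_{y_i}$.

Between modules $i$ and $j$, one $P^+$–$P^-$ edge and one $P^-$–$P^+$ edge together contribute a constant times $e^{\lambda_0y_iy_j}$, where

$$
e^{2\lambda_0}=\frac{(1-ba_+a_-)^2}{(1-ba_+^2)(1-ba_-^2)}.
$$

By the identity (6), $\lambda_0$ lies between two positive constants. Using a $P^+$–$P^+$ edge and a $P^-$–$P^-$ edge instead gives $e^{-\lambda_0y_iy_j}$.

Lowering the field of a port in $P^\mp$ by $\eta$ contributes a constant times $e^{\pm\chi(\eta)y_i}$, where

$$
\chi(\eta)=\frac12\log\frac{1-a_-\tanh\eta}{1-a_+\tanh\eta}.
$$

Let $m_0=\lceil\lambda_0/\chi(\alpha)\rceil$, which is bounded. By continuity there is $\eta\in(0,\alpha]$ with $m_0\chi(\eta)=\lambda_0$. Thus $m_0$ such ports contribute $e^{\pm\lambda_0y_i}$.

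Repeat these operations on fresh ports, treating each penalty separately, to implement

$$
\exp\{-\Lambda\lambda_0\Phi_x(y)\},\qquad\Lambda=\lceil(W+N)/\lambda_0\rceil.
$$

Reserve ports for both signs of each input bit. Then $x_j$ affects only the fields in the module of input wire $j$.

Finally add codes $1$ and $2$, with spins $u$ and $v$. Join code $1$ to a fresh $P^+$ port in each of the first nine output modules, and code $2$ to such a port in each of the other nine. If $x\in\mathcal L$, also join the two codes with coupling $-\alpha$.

This defines $\theta_x$. The two new codes have degree at most ten and every port gains at most one edge, so $\theta_x\in\mathcal V_s(\alpha,\beta,h_0)$. Property (i) holds by construction. The reduction in Appendix D will never need to construct $\theta_x$ itself.

**Step 4: passing to exact mixtures.** Let $p(N)\ge N$ be a polynomial that bounds both $W$ and the number of factors added in Step 3. Take $\ell=p(N)$ and $L=Cp(N)$.

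Define an *ideal model* as follows. In each isolated module, replace the port law by $(Q_++Q_-)/2$, and keep the conditional law of the other spins given the ports. Then multiply by the same added factors and normalize.

The product of the added factors lies between $e^{-O(p(N))}$ and $e^{O(p(N))}$. By Lemma C.3, the ideal model and $\mathbb P_{\theta_x}$ differ in total variation by at most

$$
e^{O(p(N))}\,W(2\ell+1)2^{-L}\le2^{-N}
$$

for large $C$.

In the ideal model, retain the mixture labels $y$ as latent variables. The law of $y$, the spins $u,v$ and their eighteen adjacent ports is proportional to

$$
e^{-\Lambda\lambda_0\Phi_x(y)}\;\nu(u,y',w')\,\nu(v,y'',w'')\;(1-\varepsilon uv)^{\mathbf 1\{x\in\mathcal L\}}.\tag{10}
$$

Here $(y',y'')$ are the labels of the output wires. For each $y$, the sum of the last three factors over $(u,v,w',w'')$ lies between two positive constants. A valid assignment always exists, so invalid assignments have total probability $O(2^We^{-W-N})=O(2^{-N})$. We may therefore condition on validity.

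**Step 5: the moments.** Fix a set $S$ of at most four codes. Let $I$ be the set of parties whose modules meet $S$, so $|I|\le4$.

Condition on the variables in (10). The remaining ports split into independent single ports and independent pairs joined by an added edge. The other spins of a module depend only on that module's ports. Consequently, the conditional expectation of $\prod_{i\in S}\sigma_i$ depends only on:

- the labels of the modules meeting $S$ and of their neighbors;
- the bits $x_I$ held by input parties in $I$;
- $u$, $v$, and the ports $w_i$ of output parties in $I$.

By Step 2, the labels in the first item are determined by the views of $I$.

Now condition only on $\omega$, $u$, $v$, $w'$ and $w''$. By (10), the shares are uniform subject to their sum, and the protocol's random bits are uniform. Any four shares are uniform whatever the value of $\omega$, and the acceptance bit is always $1$. By Lemma C.2, the law of the views of $I$ therefore depends only on $x_I$ and on the coordinates of $o$ received by $I$.

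After averaging over these views, the conditional expectation becomes a function $\psi_{S,x_I}$ of $u$, $v$ and at most four label–port pairs, with $|\psi_{S,x_I}|\le1$.

It remains to sum over $\omega$, which multiplies the weight of each $o$ by $n_x(o)$. By (9) and (10), the law of $(u,y',w',v,y'',w'')$ is, up to relative error $O(2^{-N})$, the law $\nu\otimes\nu$ reweighted by

$$
1-\varepsilon F(y')F(y'')\quad\text{if }x\notin\mathcal L,\qquad\qquad1-\varepsilon uv\quad\text{if }x\in\mathcal L.
$$

Apply (8) to $\psi_{S,x_I}$ and to the constant function. In both cases the moment is within $O(2^{-N})$ of

$$
T_S(x)=\frac{\mathbb E_{\nu\otimes\nu}[(1-\varepsilon uv)\,\psi_{S,x_I}]}{\mathbb E_{\nu\otimes\nu}[1-\varepsilon uv]}.
$$

This depends on at most four bits of $x$, which proves (ii). ∎

## D From Moments to Co-occurrence Counts

### D.1 A Local Limit Theorem

Let $\phi(X)=(X_iX_j)_{i\le j}\in\{0,1\}^D$, where $D=d(d+1)/2$. Write $\mathbf m$ and $\mathbf V$ for its mean and covariance, and identify $\mathbb C$ with the sum of $n$ independent copies of $\phi$. We use exponential tilting and Fourier inversion; see Kuperberg, Lovett and Peled (2017) for a related local limit theorem in growing dimension.

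**Lemma D.1.** *Consider models with bounded width and bounded fields. Then $\xi^\top\mathbf V\xi\ge c\|\xi\|_\infty^2/d^2$ for all $\xi$. Moreover, uniformly over these models and over $n\ge d^{30}$, the total variation distance between $\mathbb C$ and a coordinatewise rounded $N(n\mathbf m,n\mathbf V)$ vector tends to zero as $d\to\infty$.*

*Proof.* We first show that

$$
|\mathbb Ee^{\mathrm i\xi\cdot\phi}|\le1-c\|\xi\|_\infty^2/d^2\qquad\text{for }\xi\in[-\pi,\pi]^D.\tag{11}
$$

Given the other coordinates, each of the four values of any pair $(X_i,X_j)$ has probability at least a positive constant. It suffices to find a pair for which, under every such conditioning, two values of $\xi\cdot\phi$ differ modulo $2\pi$ by at least $\|\xi\|_\infty/(4d)$.

If $|\xi_{ij}|\ge\|\xi\|_\infty/(2d)$ for some $i<j$, use that pair, whose mixed second difference is $\xi_{ij}$. Otherwise the maximum is attained at a diagonal coordinate $\xi_{ii}$. Changing $X_i$ then changes $\xi\cdot\phi$ by an amount within $\|\xi\|_\infty/2$ of $\xi_{ii}$. This proves (11). Letting $\xi\to0$ along a ray gives the variance bound.

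Let $\mathcal G$ be the set of $x\in\mathbb Z^D$ with

$$
(x-n\mathbf m)^\top(n\mathbf V)^{-1}(x-n\mathbf m)\le d^3.
$$

By Markov's inequality, $\mathbb P(\mathbb C\notin\mathcal G)\le1/d$.

Fix $x\in\mathcal G$. Put $\eta=(n\mathbf V)^{-1}(x-n\mathbf m)$ and $\zeta=(d^5\log n/n)^{1/2}$. The variance bound gives $\|\eta\|_\infty=O(\zeta)$. With $M(z)=\mathbb Ee^{z\cdot(\phi-\mathbf m)}$, Fourier inversion yields

$$
\mathbb P(\mathbb C=x)=(2\pi)^{-D}\int_{[-\pi,\pi]^D}M(\eta+\mathrm i\xi)^n\,e^{-n(\eta+\mathrm i\xi)^\top\mathbf V\eta}\,d\xi.
$$

For small complex $z$, we have $M(z)=\exp\{z^\top\mathbf Vz/2+O(\|z\|_1^3)\}$. Since $n\ge d^{30}$,

$$
n(D\zeta)^3\le d^{27/2}(\log n)^{3/2}n^{-1/2}\to0.
$$

On the cube $\|\xi\|_\infty\le\zeta$, the integrand is therefore

$$
(1+o(1))\,e^{-n\eta^\top\mathbf V\eta/2}\,e^{-n\xi^\top\mathbf V\xi/2}.
$$

The diagonal entries of $\mathbf V^{-1}$ are $O(d^2)$. Hence this cube carries all but a fraction $2De^{-cd^3\log n}$ of the Gaussian integral over $\mathbb R^D$.

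Outside the cube, apply (11) to the law tilted by $e^{\eta\cdot\phi}$. This is allowed because $\|\eta\|_1=o(1)$, so its conditional probabilities remain bounded below. The integrand there has modulus at most

$$
2e^{-n\eta^\top\mathbf V\eta/2}\,e^{-cd^3\log n}.
$$

This contribution is negligible, because $\det(2\pi n\mathbf V)^{-1/2}\ge(2\pi n)^{-D/2}$.

Thus, uniformly on $\mathcal G$, the probability $\mathbb P(\mathbb C=x)$ is $1+o(1)$ times the $N(n\mathbf m,n\mathbf V)$ density at $x$. On the unit cube centered at $x$, the logarithm of this density varies by $O(\|\eta\|_1+D^2d^2/n)=o(1)$. Summing over $\mathcal G$ proves the lemma. ∎

### D.2 Proof of Theorem 4.2

Let $\mathcal L$ be NP-complete and take the models of Proposition 4.1. For inputs of length $N$, the advice lists, for every $S$ with $|S|\le4$, the coordinates on which $T_S$ depends and its at most sixteen values, rounded to $N$ binary places. It also lists $d$ and $n(d)$. This advice has polynomial length.

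Given $x$, we can read off every moment of $\theta_x$ of order at most four with error $O(2^{-N})$. This gives approximations $\tilde{\mathbf m}$ and $\tilde{\mathbf V}$ with the same order of entrywise error.

For (b), the matrix with entries $\tilde{\mathbf m}$ is an admissible input for large $N$, because $d$ is polynomial in $N$.

For (a), sample from $N(n\tilde{\mathbf m},n\tilde{\mathbf V})$ and round each coordinate. This can be done in polynomial time with total variation error $o(1)$. Lemma D.1 gives $\lambda_{\min}(\mathbf V)\ge c/d^4$, and $n$ is polynomial in $N$. Using $(\tilde{\mathbf m},\tilde{\mathbf V})$ in place of $(\mathbf m,\mathbf V)$ therefore changes the Gaussian law by $o(1)$ in total variation. By Lemma D.1 again, the simulated matrix is within $o(1)$ in total variation of the true co-occurrence matrix under $\theta_x$.

In either case, the supposed algorithm decides whether codes $1$ and $2$ are adjacent, and hence whether $x\in\mathcal L$, with probability at least $2/3-o(1)$. Repeating it, taking a majority vote and fixing the random bits gives polynomial-size circuits for $\mathcal L$. Thus $\mathrm{NP}\subseteq\mathrm{P/poly}$. ∎

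## E Proof of Proposition 4.2

Let $\mathbf S$ be the $n\times d$ matrix with rows $\sigma^{(m)\top}$, and let $y_1,\dots,y_d\in\{\pm1\}^n$ be its columns. From $\mathbb C$ and $n$ we can compute $\mathbf A=\mathbf S^\top\mathbf S$ and $\sum_m\sigma^{(m)}$.

We claim that, with probability $1-e^{-\Omega(d)}$, no nonzero multilinear polynomial of degree at most two vanishes at all of $y_1,\dots,y_d$. Reveal the columns in order. Given the earlier columns, the entries of $y_j$ are independent, and each takes either sign with probability at least a constant $c_0>0$. Any fixed nonzero polynomial of this kind is therefore nonzero at $y_j$ with conditional probability at least $c_0^2$.

As long as the space of vanishing polynomials is nontrivial, its dimension thus drops at each step with probability at least $c_0^2$. Its initial dimension is $1+n+\binom n2$. For $n\le c\sqrt d$ with $c$ small, a Chernoff bound proves the claim.

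On this event $\mathbf S$ has rank $n$. Every symmetric matrix $\mathbf B$ whose range lies in the range of $\mathbf A$ can be written as $\mathbf S^\top\mathbf M\mathbf S$, with diagonal entries $y_j^\top\mathbf My_j$. By the claim, the diagonal of $\mathbf B$ is constant exactly when $\mathbf M$ is diagonal.

Solve these linear conditions on $\mathbf B$ and choose a random rational solution. With high probability the diagonal entries of $\mathbf M$ are distinct and nonzero. Writing $\mathbf A^+$ for the pseudoinverse, we have

$$
\mathbf B\mathbf A^+\mathbf S^\top=\mathbf S^\top\mathbf M.
$$

The eigenvectors of $\mathbf B\mathbf A^+$ with nonzero eigenvalue therefore give the vectors $\sigma^{(m)}$ up to order and sign. Their linear independence and their known sum determine the signs. All these steps take polynomial time in exact rational arithmetic.

Since $n\ge C\log d$, the algorithm of Bresler (2015), applied to the recovered records, returns $E$ with probability $1-O(1/d)$. ∎
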